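# COUNTING THE MODES OF THE GAUSSIAN KERNEL ESTIMATOR FOR HIGH-DIMENSIONAL NORMAL SAMPLES AND APPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods, such as conjugate gradient methods, are used to maximize kernel density estimators in hundreds of variables. This paper determines which local maxima they can find when the kernel is Gaussian and the sample consists of $N$ standard normal vectors in $\mathbb R^n$, with $n\le N\le e^{An}$ for a fixed $A$. With probability tending to one as $n\to\infty$, and for all bandwidths simultaneously, each observation carries at most one mode and there is at most one further mode, called the ghost. Sharp thresholds are obtained for the appearance of the ghost and for the disappearance of every other mode. For $N=n$, the number of modes passes from exactly $n$ to exactly $n+1$ at $h^2\sim(1+1/\sqrt2)\sqrt{n/\log n}$, and falls to one at $h^2\sim n/\log n$. For exponentially large samples, the ghost appears at the freezing point of a random energy model, and beyond that point it is exponentially close to the true mode.

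## 1. Introduction

The kernel estimator of the mode [16] is defined by the unconstrained optimization problem
$$\max\{f(x):x\in\mathbb R^n\},\qquad f(x)=\frac{1}{N(2\pi h^2)^{n/2}}\sum_{i=1}^N e^{-\|x-X_i\|^2/2h^2},\tag{1.1}$$
where $X_1,\dots,X_N$ is the sample and $h$ is the bandwidth. Mehamdia, Chaib and Bechouat [15] applied their MCB1 and MCB2 conjugate gradient methods to (1.1), with standard normal data and dimensions up to 340. In their formulation, the same number $n$ is both the dimension and the sample size.

Such methods are local, which raises a question. *What are the local maxima of this test problem, and is any of them related to the true mode?*

For $n=1$, Silverman [18] proved that the number of modes does not increase with $h$. Carreira-Perpiñán and Williams [5], extending an example of Duistermaat, showed that kernels at the vertices of a regular simplex can create an extra mode at the centre. Edelsbrunner et al. [8] analysed this "ghost" mode and constructed other configurations with superlinearly many modes. Hence the bound $N+1$ fails for general data. Worst-case results for Gaussian mixtures are given in [1, 2].

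For random data, Konakov and Mammen [13] counted modes in a fixed dimension. Geshkovski et al. [11] found the order of the expected number of modes for a normal sample on the line. They left higher dimensions and high-probability statements open. Biroli and Mézard [3] let $N$ grow exponentially with $n$. They showed that the value of $f$ at one typical point undergoes the freezing transition of Derrida's random energy model [7].

A closely related function is the energy of the modern Hopfield network. Ramsauer et al. [17] constructed its minima near the patterns and near their mean by contraction. Lucibello and Mézard [14] derived retrieval thresholds by comparing one term with the sum of the others. Both ideas are used in the existence proofs below, but neither excludes further modes.

This paper accounts for all the modes of (1.1), with probability tending to one, for standard normal samples with $n\le N\le e^{An}$. The main new points are the uniqueness of the ghost at every bandwidth and its absence below an explicit threshold. A high-dimensional normal sample is often modelled by a regular simplex [12], but that model gives the wrong threshold. For the points $\sqrt n\,e_1,\dots,\sqrt n\,e_n$, the centre is a mode as soon as $h>1$. For $n$ normal points, the ghost requires $h$ of order $(n/\log n)^{1/4}$.

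Section 2 states the main theorem and proves a deterministic lemma on pairs of modes. Section 3 contains the probabilistic estimates, and Section 4 completes the proof. Section 5 returns to the problem of [15], and Section 6 concludes.

## 2. Modes of the kernel estimator

Put $t=h^2$, $\Lambda=n/t$ and
$$p_i(x)=\frac{e^{-\|x-X_i\|^2/2t}}{\sum_je^{-\|x-X_j\|^2/2t}},\qquad m(x)=\sum_ip_i(x)(X_i-x),\qquad Q(x)=\sum_ip_i(x)(X_i-x)(X_i-x)^T.$$
Then $m=t\nabla\log f$ and $m'=(Q-mm^T)/t-I$. A *mode* is any local maximizer of $f$, degenerate or not. Every mode satisfies
$$x=\sum_ip_i(x)X_i,\qquad Q(x)\preceq tI,\qquad p_i(x)\|X_i-x\|^2\le t.\tag{2.1}$$
A mode is *attached to* $X_i$ if $p_i(x)\ge4/5$. A mode attached to no observation is a *ghost*.

### 2.1. The thresholds

**Assumption 2.1.** The vectors $X_1,\dots,X_N$ are independent and standard normal in $\mathbb R^n$, and $n\le N\le e^{An}$ for a fixed $A>0$.

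Let $J(t)=\frac12\left[\log(1+\frac1t)-\frac1{1+t}\right]$, and define $t_G$ and $t_*$ by
$$nJ(t_G)=\log N,\qquad \frac1{t_*}=\frac1{t_G}-\sqrt{\frac{2\log n}{n}}.\tag{2.2}$$
The number $t_G$ is the freezing point of the random energy model formed by the terms of $f(0)$. Finally, define $T_i$ by
$$\Psi_i(T_i)=\log N,\qquad\text{where }\ \Psi_i(t)=\frac n2\log\Big(1+\frac1t\Big)+\frac{\|X_i\|^2}{2(1+t)}.\tag{2.3}$$

**Theorem 2.1.** *Let Assumption 2.1 hold and fix $\varepsilon\in(0,\frac12)$. There is $c=c(A,\varepsilon)>0$ such that, with probability tending to one as $n\to\infty$, the following hold for all $t>0$ and all $i$.*

*(i) There is at most one ghost, and at most one mode is attached to $X_i$. In particular, $f$ has at most $N+1$ modes.*

*(ii) If $t\le(1-\varepsilon)t_*$, there is no ghost.*

*(iii) If $t\ge(1+\varepsilon)t_*$, there is a nondegenerate ghost $x^*$, and $\|x^*\|^2\le\sqrt n\,N^{-c}$. The mean shift iteration [9] $x\mapsto x+m(x)$, started at the sample mean, converges linearly to $x^*$.*

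*(iv) If $t\le(1-\varepsilon)T_i$, a mode is attached to $X_i$, at distance at most $\sqrt n\,e^{-cn/t}$ from it. If $t\ge(1+\varepsilon)T_i$, no mode is attached to $X_i$.*

Below, $c$ and $C$ are positive constants that depend only on $A$ and may change from line to line. A subscript $\varepsilon$ or $\delta$ marks a further dependence. By the subsequence principle, we may assume that
$$\log N/\log n\to\gamma\in[1,\infty],\qquad \log N/n\to\alpha\in[0,A].$$

Since $-tJ'(t)=1/(2(1+t)^2)$, we have $J(t)\le1/(4t^2)$, with asymptotic equality at infinity. Also, $J\asymp-tJ'\asymp t^{-2}$ for $t\ge c$. Therefore
$$c\le t_G\asymp\sqrt{n/\log N},\qquad t_G\le t_*\le4t_G,\qquad t_*\sim t_G\ \text{ if }\gamma=\infty.$$

### 2.2. The segment between two modes

– The following lemma holds for every data set. It is used in both uniqueness proofs.

**Lemma 2.1.** *Let $x\ne y$ be modes and let $u=(y-x)/\|y-x\|$. There is a point $z$ between them with the following properties. Under $p(z)$, the variable $i\mapsto u^TX_i$ has variance $V\ge t$ and fourth central moment at most $3V^2$. Moreover, $p_i(z)\ge\min\{p_i(x),p_i(y)\}$ for all $i$.*

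*Proof.* Let $V(s)$ be the variance under $p(x+su)$, for $0\le s\le\|y-x\|$. The derivative of $u^Tm(x+su)$ is $V(s)/t-1$, so the average of $V$ is $t$. By (2.1), $V\le t$ at both ends. Hence $V$ attains its maximum at an interior point, where $V\ge t$ and $V''\le0$. Since $t^2V''$ is the fourth cumulant, the moment bound follows.

For some $\lambda\in(0,1)$, the weight $p_i(z)$ is proportional to $p_i(x)^\lambda p_i(y)^{1-\lambda}$. These products sum to at most one by Hölder's inequality, which gives the last claim. ∎

**Corollary 2.1.** *At most one mode is attached to each observation.*

*Proof.* Otherwise Lemma 2.1 gives a point $z$ and an index $i$ with $\pi=p_i(z)\ge4/5$. Centre the variable of the lemma, let $a$ be its value at $i$, and write $V=\pi a^2+W$. The Cauchy–Schwarz inequality over the other indices gives
$$\pi^2a^2\le(1-\pi)W,\qquad W^2\le3(1-\pi)V^2.$$
The first inequality yields $W\ge\pi V$. Hence $\pi^2\le3(1-\pi)$, which is false for $\pi\ge4/5$. ∎

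## 3. Estimates on the sample

### 3.1. Typical samples

Unless stated otherwise, the observations are numbered so that $U_i=\|X_i\|^2$ increases with $i$. Put $\Theta_i=X_i/\|X_i\|$ and $S_j=\sum_{i\le j}X_i$. Let $F$ be the $\chi^2_n$ distribution function.

**Lemma 3.1.** *There are constants $c_0,C>0$ such that the following hold with probability tending to one, for all indices, all unit vectors $u$ and all real $z$.*

*(S1) $4c_0n\le U_i\le Cn$, and $\|X_i-X_j\|^2\ge4c_0n$ for $i\neq j$.*

*(S2) $|\log(NF(U_i)/i)|\le\log\log n$. For $i\ge\log n$, the bound improves to $1/4$.*

*(S3) $\|S_j\|\le C\sqrt{jn}$, $\ n\sum_{i\le j}(u^T\Theta_i)^2\le(\sqrt j+C\sqrt n)^2$, and*
$$\big|\#\{i\le j:u^T\Theta_i\le z\}-j\,\mathbb P(u^T\Theta_1\le z)\big|\le C\sqrt{jn}.$$

*(S4) $|X_l^T\sum_{i\le j,\,i\ne l}X_i|\le C\sqrt{jn\log N}$, and $|X_l^TX_j|\le C\sqrt{n\log N}$ for $j\ne l$.*

*Proof.* Property (S1) follows from Chernoff's bound for $\chi_n^2$ and a union bound.

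The $F(U_i)$ are uniform order statistics. They are jointly distributed as $\Gamma_i/\Gamma_{N+1}$, where the $\Gamma_i$ are partial sums of independent standard exponentials. The strong law of large numbers gives (S2).

Given the norms, the $\Theta_i$ are independent and uniform on the sphere, and $u^T\Theta_i$ is sub-Gaussian with variance proxy $1/n$. This gives (S4) and, with a $\frac12$-net, the first part of (S3). The second part is the singular value bound for isotropic sub-Gaussian rows [19, Thm. 4.6.1]. The third is the Vapnik–Chervonenkis bound for half-spaces [19, Thm. 8.3.23], combined with the bounded differences inequality. For large $C$, each part of (S3) fails for a given $j$ with probability at most $2e^{-(A+1)n}$. ∎

From now on, the sample is assumed to have these properties.

A nonincreasing probability vector $v$ is a mixture of the uniform laws on $\{1,\dots,j\}$. Its mixing coefficients $\lambda_j$ satisfy $\sum\lambda_j/j=v_1$, so $\sum\lambda_j/\sqrt j\le\sqrt{v_1}$. Hence
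$$\Big\|\sum v_iX_i\Big\|\le C\sqrt{nv_1},\qquad\Big|X_l^T\sum_{i\ne l}v_iX_i\Big|\le C\sqrt{nv_1\log N},\tag{3.1}$$
$$n\sum v_i(u^T\Theta_i)^2\le(1+C\sqrt{nv_1})^2,\qquad\big|v\{i:u^T\Theta_i\le z\}-\mathbb P(u^T\Theta_1\le z)\big|\le C\sqrt{nv_1}.\tag{3.2}$$

### 3.2. The weights at the origin

Let $w_i=p_i(0)\propto e^{-U_i/2t}$. These weights decrease with $i$, and $w_1$ decreases with $t$.

**Lemma 3.2.** *The following hold for large $n$.*

*(a) If $t\le(1-\varepsilon)t_G$ and $k\ge\log n$, then $\sum_{i\ge k}w_i\le C_\varepsilon kw_k$.*

*(b) If $\gamma<\infty$, $t_G/2\le t\le(1-\varepsilon)t_*$ and $k=\lceil\log^2n\rceil$, then $w_k\ge n^{-1/2+c_\varepsilon}$.*

*(c) If $t\ge(1+\varepsilon)t_*$, then $w_1\le n^{-1/2}N^{-c_\varepsilon}$.*

*(d) Let $t=t(n)$, and let $t/t_*$ have a limit in $[1,\infty]$. There is $k\geq1$ with $k-1=o(\Lambda)$ such that the probability vector $v_i\propto\min\{w_i,w_k\}$ satisfies $\Lambda v_1\to0$. If the limit exceeds one, $k=1$ can be used.*

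*(e) In (d), suppose also that $t\to t_\infty<\infty$, and put $s=t_\infty/(1+t_\infty)$. For each $\delta>0$, the mass $v\{i:|U_i/n-s|>\delta\}$ is exponentially small in $n$.*

*Proof.* The function $H=\log F$ is concave, and the logarithmic derivative of the density at $U$ is $(n-2-U)/(2U)$. Let $U=n\tau/(1+\tau)$ with $c\le\tau=o(\sqrt n)$. Laplace's method and Stirling's formula give
$$F(U)\sim2\tau F'(U),\qquad F'(U)\asymp n^{-1/2}e^{-nJ(\tau)}.$$
Write $U_i=n\tau_i/(1+\tau_i)$. By (S1) and (S2), for each fixed $b<1$ and uniformly in $i\le N^b$,
$$nJ(\tau_i)\sim\log(N/i),\qquad H'(U_i)\sim1/(2\tau_i).\tag{3.3}$$
In particular, $\tau_1\sim t_G$.

*Part (a).* Here $2tH'(U_1)\le1/(1+\varepsilon)$. For $i\geq k$, concavity and (S2) give
$$(U_i-U_k)/2t\ge(1+\varepsilon)\big(\log(i/k)-\tfrac12\big).$$
Thus $w_i\le Cw_k(k/i)^{1+\varepsilon}$, and summation proves (a).

*Parts (b) and (c) when $\gamma<\infty$.* Let $t_G/2\le t\le2t_*$, $\beta=\sqrt n/(2t)$ and $y_i=\sqrt{\log(N/i)}$. By (3.3), $n-U_i=2\sqrt n\,y_i+o(\sqrt{n\log n})$ for $i\le N^b$. For these indices,
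$$\log(iw_i/w_1)=(y_1-\beta)^2-(y_i-\beta)^2+o(\log n).$$
Since the $U_i$ increase and $b<1$ is arbitrary, the same expression is an upper bound for all $i$. The sum $\sum_iw_i/w_1$ lies between $\max_i(iw_i/w_1)$ and $1+\log N$ times this maximum. As $\beta\asymp y_1$, it follows that
$$\log(1/w_1)=(y_1-\beta)_+^2+o(\log n).$$
At $t=t_*$ we have $y_1-\beta\sim\sqrt{\frac12\log n}$ and $\beta\ge y_1/4$. Evaluating at $(1\pm\varepsilon)t_*$ and using monotonicity in $t$ proves (c), and proves (b) with $w_1$ in place of $w_k$. Finally, $w_k=w_1n^{-o(1)}$.

*Part (c) when $\gamma=\infty$.* Choose $b=b(A,\varepsilon)>0$ so small that $j=\lfloor N^b\rfloor$ satisfies $\tau_j\le(1+\varepsilon/2)t_G$. Concavity gives $H'(U_j)(U_j-U_1)\le(1+o(1))\log j$, so
$$(U_j-U_1)/2t\le(1-\varepsilon/5)\log j.$$
Hence $1/w_1\ge jw_j/w_1\ge j^{\varepsilon/5}$. This suffices because $n=N^{o(1)}$.

*Part (d).* If the limit exceeds one, use (c) and $\Lambda\le C\sqrt{n\log N}$.

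Now let $t\sim t_*$ and $j=\lceil\Lambda\log n\rceil$. We claim that $\tau_j\le(1+o(1))t$. For $\gamma=\infty$, this holds because $\tau_j\sim t_G$. For $\gamma<\infty$, it follows from
$$\frac{\sqrt n}{2\tau_j}\sim\sqrt{\log N-\tfrac12\log n}\ \ge\ \sqrt{\log N}-\sqrt{\tfrac12\log n}\sim\frac{\sqrt n}{2t}.$$
Fix an integer $K\ge3$ and put $k=\lceil\Lambda/\sqrt{\log K}\rceil$. For $k\le i\le Kk$, concavity and (S2) give
$$(U_i-U_k)/2t\le(1+o(1))\big(\log(i/k)+\tfrac12\big),$$
so $w_i\ge kw_k/(2i)$. Thus $1/v_1\ge\frac12k\log K\ge\frac12\Lambda\sqrt{\log K}$. Letting $K\to\infty$ slowly proves (d).

*Part (e).* Put $q(\varrho)=\frac12(\varrho-1-\log\varrho)$ for $\varrho\le1$, and $q(\varrho)=0$ for $\varrho>1$. Then $q(s)=J(t_\infty)\le\alpha$. By (S2) and Cramér's theorem,
$$\#\{i:U_i\le\varrho n\}\le e^{n(\alpha-q(\varrho)+o(1))}.$$
For $\varrho>s$, equality holds and $U_k\le\varrho n$. Hence the normalizing sum $\sum_ie^{-\max(U_i,U_k)/2t}$ is at least $e^{n(\alpha-q(s)-s/2t_\infty-o(1))}$.

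The function $q(\varrho)+\varrho/(2t_\infty)$ has its only minimum at $s$. Dividing the bounded range of $U_i/n$ into short intervals now proves (e). ∎

### 3.3. The location of the ghosts

The next argument is a first-moment bound of Kac–Rice type, as used for Gaussian landscapes by Fyodorov [10]. It is carried out with volumes, so that it covers degenerate modes and all bandwidths at once.

– The following inequality is due to Chasapis et al. [6, Thm. 1].

Let $k\ge5$, let the $\xi_i$ be independent and uniform on the unit sphere of $\mathbb R^k$, and let $\sum a_i^2=1$. Then
$$\mathbb E\Big\|\sum a_i\xi_i\Big\|^{4-k}\le\frac{(k/2)^{k/2-2}}{\Gamma(k/2)}.$$
By Stirling's formula, the right side is at most $e^{(k-4)/2}$. Markov's inequality then gives, for arbitrary coefficients,
$$\mathbb P\Big(\Big\|\sum a_i\xi_i\Big\|\le\eta\Big)\le\Big(e\eta^2\Big/\sum a_i^2\Big)^{(k-4)/2}.\tag{3.4}$$

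Until the end of Lemma 3.3, the sample has its original numbering and is not restricted by Lemma 3.1. Fix $y=ru$ with $r>0$ and $\|u\|=1$. Put $D_i=\|X_i-y\|$ and $\zeta_i=u^T(y-X_i)$. Let $\mathbb P_D$ denote probability conditional on all the $D_i$. This conditioning fixes the weights $p_i=p_i(y)$.

Under $\mathbb P_D$, the $\zeta_i$ are independent, with densities proportional to
$$e^{r\zeta}(D_i^2-\zeta^2)^{(n-3)/2},\qquad|\zeta|<D_i.$$
The second derivative of the logarithm of this density is at most $-(n-3)/D_i^2$. The Brascamp–Lieb inequality [4] therefore bounds the variance of every exponential tilt by $D_i^2/(n-3)$. So $\zeta_i$ is sub-Gaussian with this variance proxy.

Let $\mu_i=\mathbb E_D\zeta_i$. Integration by parts gives $(n-1)\mu_i=r(D_i^2-\mathbb E_D\zeta_i^2)$. Hence $0\le\mu_i\le rD_i^2/(n-1)$, and
$$\mathbb E_D\zeta_i^2\le D_i^2/(n-3)+\mu_irD_i^2/(n-1).$$
Substituting this into the identity gives
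$$\mu_i\ge\frac{rD_i^2}{n+C(1+r^2)}\qquad\text{whenever }D_i^2\le Cn.\tag{3.5}$$

**Lemma 3.3.** *Let $\mathcal I=\{i:D_i^2\ge c_0n\}$. Suppose that $\eta\ge\sqrt t\,\Lambda^{-5}$, that $\nu>0$ satisfies $\delta t\le\nu^2\le Cn$, and that*
$$\sum_{i\in\mathcal I}p_i\mu_i-\sum_{i\notin\mathcal I}p_iD_i\ge\nu+\eta.\tag{3.6}$$
*If $\Lambda$ is large enough in terms of $A$ and $\delta$, then*
$$\mathbb P_D\big(\|m(y)\|\le\eta,\ Q(y)\preceq2tI\big)\le(\vartheta\eta/\nu)^{n-5},$$
*where*
$$\vartheta^2=\max\Big\{\Lambda^{-1},\ \sup_{z\ge\nu^2/2t}ze^{1-(1-C_\delta/\Lambda)z}\Big\}.$$

*Proof.* The event is empty unless $p_iD_i^2\le2t$ for all $i$, so assume this. Put $a^2=\sum_{\mathcal I}p_i^2D_i^2\le2t$ and $z=\nu^2/a^2\geq\nu^2/2t$.

On the event, (3.6) forces $\sum_{\mathcal I}p_i(\zeta_i-\mu_i)\le-\nu$. This has probability at most $e^{-(n-5)z/2}$. If $z\ge13\log\Lambda$, then $e^{-z}\le\Lambda^{-1}\eta^2/\nu^2$, and the bound is proved.

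Let $z<13\log\Lambda$. On the event, $\sum p_i\zeta_i^2\le2t$, while $p_i\le2/(c_0\Lambda)$ for $i\in\mathcal I$. Therefore
$$\sum_ip_i^2(D_i^2-\zeta_i^2)\ge a^2-\frac{4t}{c_0\Lambda}\ge a^2\Big(1-\frac{4z}{c_0\delta\Lambda}\Big)\ge a^2e^{-C_\delta z/\Lambda}.$$
Given the $\zeta_i$, the components of $X_i-y$ orthogonal to $u$ are independent and uniform on spheres of radii $(D_i^2-\zeta_i^2)^{1/2}$. Apply (3.4) with $k=n-1$. The conditional probability of $\|m(y)\|\le\eta$ is then at most
$$\big(ze^{1+C_\delta z/\Lambda}\eta^2/\nu^2\big)^{(n-5)/2}.$$
Multiplying the two probabilities completes the proof. ∎

– The next proposition confines the ghosts to a ball around the true mode.

**Proposition 3.1.** *There are constants $M$ and $\Lambda_0$, depending only on $A$, such that for fixed $\varepsilon,\delta>0$ the following hold with probability tending to one.*

*(a) Every ghost with $t\le n/\Lambda_0$ satisfies $\|x\|^2\le Mt$ and $\max_ip_i(x)\le1/(c_0\Lambda)$.*

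*(b) Every ghost with $t\le(1-\varepsilon)t_G$ satisfies $\|x\|^2<\delta t$.*

*Proof.* **Step 1. An ellipsoid of nearly stationary points.** Let $x$ be a ghost at squared bandwidth $t^\circ\le n/\Lambda_0$, with weights $p_i^\circ$ and matrix $Q^\circ$. By (S1), at most one observation is closer than $\sqrt{c_0n}$ to any given point. Since all $p^\circ_i<4/5$, we obtain $nt^\circ\ge\operatorname{tr}Q^\circ\ge c_0n/5$.

Round $t^\circ$ down to the nearest value $t$ for which $\Lambda^{10}$ is an integer. Then $0\le\log(t^\circ/t)\le C\Lambda^{-10}$, and at most $Cn^{10}$ values of $t$ occur. In the rest of the proof, $p$, $m$ and $Q$ refer to $t$. Put
$$B=(1+\Lambda^{-1})I-Q^\circ/t^\circ,\qquad\mathcal E=\{y:\|B(y-x)\|\le\sqrt t\,\Lambda^{-5}\}.$$
By (2.1), $\Lambda^{-1}I\preceq B\preceq2I$. Thus $\|y-x\|\le\sqrt t\,\Lambda^{-4}$ on $\mathcal E$.

For $\|y\|\le C\sqrt n$, direct differentiation and (S1) give
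$$\|\nabla\log p_i\|\le C\sqrt{\Lambda/t},\quad|t\partial_t\log p_i|\le C\Lambda,\quad\|m''\|\le C\Lambda^{3/2}/\sqrt t,\quad\|t\partial_tm\|\le C\Lambda^{3/2}\sqrt t.$$
Hence $p_i(y)=(1+O(\Lambda^{-3}))p_i^\circ$ on $\mathcal E$. In the Taylor expansion of $m(y)$ about $(x,t^\circ)$, the term $(Q^\circ/t^\circ-I)(y-x)$ has norm at most $\|B(y-x)\|$. The rest is $O(\sqrt t\,\Lambda^{-13/2})$. For large $\Lambda_0$, every $y\in\mathcal E$ therefore satisfies
$$\|m(y)\|\le\eta:=(1+\Lambda^{-1})\sqrt t\,\Lambda^{-5},\qquad(1-\Lambda^{-1})Q^\circ\preceq Q(y)\preceq2tI.\tag{3.7}$$

**Step 2. Comparison of volumes.** Fix $t$ and deterministic numbers $b\le2$, $\kappa\le1$ and $r_0$. Consider the ghosts for which $\det B\le b^n$ and every $y\in\mathcal E$ satisfies
$$r_0\le\|y\|\le C\sqrt n\quad\text{and}\quad(3.6)\text{ with }\nu=\kappa\|y\|.\tag{3.8}$$
Let $\vartheta$ be the value in Lemma 3.3 for $\nu=\kappa r_0$, and let $\omega_n$ be the volume of the unit ball. The set of all $y$ that satisfy (3.8), $\|m(y)\|\le\eta$ and $Q(y)\preceq2tI$ has expected volume at most
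$$n\omega_n(\vartheta\eta/\kappa)^{n-5}\int_0^{C\sqrt n}r^4\,dr.$$
If such a ghost exists, this set contains $\mathcal E$, whose volume is at least $\omega_n(\sqrt t\,\Lambda^{-5}/b)^n$. Since $\Lambda\le Cn$, Markov's inequality bounds the probability of this by
$$Cn^{29}\big((1+\Lambda^{-1})\vartheta b/\kappa\big)^{n-5}.\tag{3.9}$$

**Step 3. Proof of (a).** Suppose that $\|x\|^2>Mt^\circ$. On $\mathcal E$ we have $r^2=\|y\|^2\ge r_0^2:=Mt/2$ and $\sum_{\mathcal I}p_i\ge1/6$. By (3.5), $\sum_{\mathcal I}p_i\mu_i\ge2\kappa r$, where $\kappa\in(0,1)$ depends only on $A$.

At most one index lies outside $\mathcal I$, and it has $p_iD_i\le\sqrt{2t}$. So (3.8) holds for large $M$. Take $b=2$, use Lemma 3.3 with $\delta=1$, and choose $M$ and $\Lambda_0$ so large that $\vartheta\le\kappa/8$. Then (3.9) is at most $Cn^{29}2^{-n}$, and its sum over the values of $t$ tends to zero.

Take also $\Lambda_0\ge2M/c_0$. By (S1), every point of squared norm at most $2Mt$ is then at squared distance at least $c_0n$ from all observations. The bound on the weights follows from (2.1).

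**Step 4. Proof of (b).** We may assume that $\varepsilon$ is small and that $\delta t^\circ\le\|x\|^2\le Mt^\circ$. Here $\Lambda\ge\sqrt n$ and $t=o(\Lambda)$. On $\mathcal E$ we have $r_0^2:=\delta t/2\le r^2\le2Mt$, so all indices belong to $\mathcal I$.

Define $\varrho$ by $1/\varrho=1+(1-\varepsilon/2)/t$. Since $\tau_1\sim t_G$, we have $U_1\ge\varrho n$. Hence
$$\operatorname{tr}Q^\circ=\sum p_i^\circ U_i-\|x\|^2\ge\varrho n(1-C/\Lambda).$$
This bound is used twice. By the arithmetic–geometric mean inequality, we can take $b=1-\varrho/t+C/\Lambda$. By (3.5) and (3.7), we can take $\kappa=\varrho(1-C/\Lambda)$.

Also $\vartheta\le1+C_\delta/\Lambda$, because $\sup_{z>0}ze^{1-\lambda z}=1/\lambda$. The base of the power in (3.9) is therefore at most
$$\frac1\varrho-\frac1t+\frac{C_\delta}\Lambda=1-\frac{\varepsilon-o(1)}{2t}.$$
Thus (3.9) is at most $Cn^{29}e^{-\varepsilon\sqrt n/4}$, and its sum over the values of $t$ tends to zero. ∎

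## 4. Global count of the modes

– First, the ghost is excluded below the threshold.

*Proof of Theorem 2.1 (ii).* Let $x$ be a ghost with $t\le(1-\varepsilon)t_*$. Then $\Lambda\ge\sqrt n$, and Proposition 3.1 (a) applies. Write $p_i(x)=w_ie^{x^TX_i/t}/Z$.

Under $p(x)$, the variable $x^TX_i/t$ has mean and variance at most $M$. It is therefore at most $M+2\sqrt M$ on a set of mass at least $3/4$. If $k\le c_0\Lambda/4$, the indices below $k$ have mass at most $1/4$. Together, these facts give $Z\le C\sum_{i\ge k}w_i$.

Some $j\le k$ satisfies $x^TX_j\ge x^TS_k/k$. Since $w_j\ge w_k$ and $p_j(x)\le1/(c_0\Lambda)$,
$$\Lambda w_k\exp\Big(\frac{x^TS_k}{kt}\Big)\le C\sum_{i\ge k}w_i.\tag{4.1}$$

Suppose that $t\le(1-\varepsilon/2)t_G$. Take $k=\lfloor b\Lambda\rfloor$, with $b=b(A,\varepsilon)>0$ so small that Lemma 3.2 (a) bounds the right side of (4.1) by $\Lambda w_k/2$. By (S3), the exponent is at least $-C\|x\|/\sqrt{bt}$. Hence $\|x\|^2\ge c_\varepsilon t$, which contradicts Proposition 3.1 (b). This completes the proof when $\gamma=\infty$.

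It remains to consider $\gamma<\infty$ and $t\ge t_G/2$. Take $k=\lceil\log^2n\rceil$. Since $x$ lies in the convex hull of the sample, (S4) gives $x^TS_k\ge-C\sqrt{kn\log N}$. The exponent in (4.1) is then at least $-C\log N/\sqrt k$, which is bounded. Thus $\Lambda w_k=O(1)$, contrary to Lemma 3.2 (b). ∎

– Second, uniqueness is proved at every bandwidth, including those near the threshold.

*Proof of Theorem 2.1 (i).* The attached modes are covered by Corollary 2.1.

If $t\ge n/\Lambda_0$, then $p_i\le C/N$ on the convex hull of the sample. By (S3) and $N\ge n$, we have $\sum p_iX_iX_i^T\preceq CI\prec tI$ there. So $\log f$ is strictly concave on the hull, which contains all the modes, and there is only one mode.

Now consider $t\le n/\Lambda_0$. By a diagonal argument, there are events of probability tending to one on which Lemma 3.1 and Proposition 3.1 (a) hold, and on which (ii) holds with some $\varepsilon_n\to0$. Suppose that, for infinitely many $n$, such an event contains a sample with two ghosts $x\neq y$ at some $t$.

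Along a subsequence, $t/t_*$ has a limit in $[1,\infty]$ and $t\to t_\infty\in(0,\infty]$. Put $\sigma^2=1/(1+t_\infty)<1$, and take $k$ and $v$ from Lemma 3.2 (d). For every sequence of unit vectors $u$,
$$\text{the law of }\xi_i=u^TX_i/\sqrt t\text{ under }v\text{ converges to }\mathcal N(0,\sigma^2).\tag{4.2}$$
Indeed, if $t_\infty=\infty$, then (3.2) bounds the second moment by $C(1/t+\Lambda v_1)\to0$. If $t_\infty<\infty$, then $nv_1\to0$, so $\sqrt n\,u^T\Theta_i$ is asymptotically standard normal by (3.2). In that case $U_i/(nt)\to\sigma^2$ in $v$-probability by Lemma 3.2 (e), and (4.2) follows.

Write $x=\lambda\sqrt t\,u$, and pass to a subsequence with $\lambda\to\lambda_\infty\in[0,\sqrt M]$. Under $p(x)$, the variable $\xi$ has mean $\lambda$ and variance at most one. Its laws are therefore tight and uniformly integrable.

The indices below $k$ have mass $o(1)$ under both $p(x)$ and $v$. On the other indices, $p_i(x)$ is proportional to $v_ie^{\lambda\xi_i}$. Testing against compactly supported continuous functions shows that every limit law of $\xi$ under $p(x)$ is a multiple of $e^{\lambda_\infty\xi}\mathcal N(0,\sigma^2)(d\xi)$. It is thus $\mathcal N(\sigma^2\lambda_\infty,\sigma^2)$.

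Convergence of the means gives $\lambda_\infty=\sigma^2\lambda_\infty$, so $\lambda_\infty=0$. The constant of proportionality then tends to one, and $p_i(x)/v_i\to1$ in $v$-probability. Hence $\sum|p_i(x)-v_i|\to0$. The same holds for $y$.

Now take $z$ and $u$ from Lemma 2.1. Since $p_i(z)\ge\min\{p_i(x),p_i(y)\}$, we also have $\sum|p_i(z)-v_i|\to0$. So (4.2) holds under $p(z)$.

Let $V\ge1$ be the variance of $\xi$ under $p(z)$, and assume that $V\to V_\infty\in[1,\infty]$. For independent copies $\xi,\xi'$, the variable $(\xi-\xi')/\sqrt{2V}$ has second moment one and fourth moment at most three. It converges in law to $\mathcal N(0,\sigma^2/V_\infty)$. Uniform integrability forces $\sigma^2/V_\infty=1$, which is impossible. ∎

– Third, the ghost is constructed above the threshold.

*Proof of Theorem 2.1 (iii).* Let $W=\|\sum w_iX_iX_i^T\|$. By (3.2), $W\le C(1+nw_1)$, so $W/t\to0$ along any sequence with $t\to\infty$. If $t\to t_\infty<\infty$, then (3.2) and Lemma 3.2 (e), with $k=1$, give $\limsup W/t\le1/(1+t_\infty)$. Since $t\ge c$, there is $\delta=\delta(A)>0$ such that $W\le e^{-3\delta}t$ for large $n$ and all $t\ge(1+\varepsilon)t_*$.

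Put $\Phi(x)=x+m(x)=\sum p_i(x)X_i$ and $R=C_1\sqrt{nw_1}$. Consider the convex set
$$\mathcal K=\{x:\|x\|\le R,\ \max_i|x^TX_i|\le\delta t\}.$$
On $\mathcal K$ we have $p_i\le e^{2\delta}w_i$, and hence $\|\Phi'\|\le e^{-\delta}$. By (3.1), $\|\Phi(x)\|\le C\sqrt{nw_1}+e^{-\delta}R\le R$ when $C_1$ is large.

If $\gamma=\infty$, then $R\sqrt n\to0$ by Lemma 3.2 (c). The first constraint in $\mathcal K$ then implies the second.

If $\gamma<\infty$, differentiating the weights along the segment $[0,x]$ gives
$$\sum|p_i(x)-w_i|\le e^\delta R\sqrt W/t\le C(1+nw_1)/t\le n^{-c_\varepsilon}.$$
By (3.1), (S4) and Lemma 3.2 (c), for every $l$,
$$|X_l^T\Phi(x)|\le C\big(nw_1+\sqrt{nw_1\log N}+n^{-c_\varepsilon}\sqrt{n\log N}\big)=o(t).$$

In both cases, $\Phi$ is a contraction of $\mathcal K$ into itself. Its fixed point $x^*$ satisfies $m=0$, $m'\prec0$ and $\max_i p_i=o(1)$, so it is a nondegenerate ghost. Lemma 3.2 (c) gives the stated bound on $\|x^*\|^2\le R^2$. Finally, (3.1) with $v_i=1/N\le w_1$ shows in the same way that the sample mean belongs to $\mathcal K$. ∎

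– Finally, the attached modes are treated.

*Proof of Theorem 2.1 (iv).* Use the original numbering and condition on $X_i$, with $\|X_i\|^2\le Cn$. The sum
$$L_i(t)=\sum_{j\ne i}e^{-\|X_i-X_j\|^2/2t}$$
has independent terms in $[0,1]$ and mean $(N-1)e^{-\Psi_i(t)}$.

We have $T_i\ge c$, and $\Psi_i\asymp-t\Psi_i'\asymp n/t$ for $t\ge c$. Put $t_\pm=(1\pm\varepsilon)T_i$, so that $n/t_\pm\asymp\log N$. For some $b=b(A,\varepsilon)>0$, the mean is at most $N^{-2b}$ at $t_-$ and at least $2N^b$ at $t_+$. After decreasing $b$, truncating the terms of $L_i(t_-)$ at $N^{-2b}$ changes nothing on (S1).

Apply Chernoff's bounds to this truncated sum and to $L_i(t_+)$. Outside the failure of (S1) and an event of probability at most $CNe^{-N^b/4}$,
$$L_i(t_-)\le N^{-b}\quad\text{and}\quad L_i(t_+)\ge N^b\qquad\text{for all }i.$$
We also use the identity
$$\frac{p_j(x)}{p_i(x)}=\exp\Big(-\frac{\|X_j-X_i\|^2}{2t}+\frac{(x-X_i)^T(X_j-X_i)}t\Big).\tag{4.3}$$

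Let $t\le t_-$. Then $\Lambda\ge c\log N$ and $L_i(t)\le L_i(t_-)^{t_-/t}\le e^{-c_\varepsilon\Lambda}$. On the ball $\|x-X_i\|\le\sqrt n/\Lambda$, identity (4.3) gives $1-p_i(x)\le Ce^{-c_\varepsilon\Lambda}$. Hence
$$\|\Phi(x)-X_i\|\le C\sqrt n\,e^{-c_\varepsilon\Lambda},\qquad\|\Phi'(x)\|\le C\Lambda e^{-c_\varepsilon\Lambda}.$$
So $\Phi$ is a contraction of the ball into itself, and its fixed point is the required mode.

Let $t\ge t_+$, so that $\Lambda\le C\log N$. By (2.1), a mode attached to $X_i$ would satisfy $\|x-X_i\|^2\le5t/4$. Then (4.3) would give
$$\tfrac14\ge L_i(t)e^{-C\sqrt\Lambda}\ge N^be^{-C\sqrt{\log N}},$$
which is false for large $n$. ∎

## 5. Application in mode estimation

– The first corollary answers the question for the problem of [15].

**Corollary 5.1.** *Let the sample consist of $n$ independent standard normal vectors in $\mathbb R^n$. Put $a_n=(1+1/\sqrt2)\sqrt{n/\log n}$ and $b_n=n/\log n$, and fix $\varepsilon\in(0,\frac12)$. With probability tending to one, the following table holds for all $h$.*

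| Bandwidth | Number of modes | Description |
|---|---|---|
| $h^2\le(1-\varepsilon)a_n$ | exactly $n$ | one within $e^{-\sqrt n}$ of each observation |
| $(1+\varepsilon)a_n\le h^2\le(1-\varepsilon)b_n$ | exactly $n+1$ | $n$ attached modes and the ghost |
| $h^2\ge(1+\varepsilon)b_n$ | exactly $1$ | the ghost |

*Proof.* Here $1/t_G\sim2\sqrt{\log n/n}$, so $t_*\sim a_n$. Also $\max_i|U_i/n-1|\to0$ in probability, so $T_i\sim b_n$ uniformly in $i$. Apply Theorem 2.1 with $\varepsilon/2$, noting that $n/a_n\gg\sqrt n$. ∎

Because the statement is uniform in $h$, it also covers bandwidths chosen from the data, for instance by cross-validation. In the first range, any local maximizer returned by MCB1, MCB2 or another method essentially copies an observation. Its distance from the true mode is $(1+o(1))\sqrt n$, whatever the starting point. The corollary also shows that Silverman's monotonicity fails in this setting with probability tending to one.

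– The second corollary concerns the sample sizes studied in [3].

**Corollary 5.2.** *Let Assumption 2.1 hold, with $\log N/n\to\alpha>0$. Let $\varrho_1<1<\varrho_2$ solve $\varrho-1-\log\varrho=2\alpha$, and define $t_0<t_1<t_2$ by*
$$J(t_0)=\alpha,\qquad\log\Big(1+\frac1{t_j}\Big)+\frac{\varrho_j}{1+t_j}=2\alpha\quad(j=1,2).$$
*For fixed $h$, the following hold with probability tending to one.*

*(i) If $h^2<t_0$, there are exactly $N$ modes, all at distance at least $c\sqrt n$ from the true mode.*

*(ii) If $h^2>t_0$, there is a mode at distance at most $e^{-c_hn}$ from the true mode, where $c_h=c(\alpha,h)>0$.*

*(iii) There are exactly $N+1$ modes if $t_0<h^2<t_1$, and exactly one if $h^2>t_2$.*

*Proof.* By Cramér's theorem, $U_1/n\to\varrho_1$ and $U_N/n\to\varrho_2$ in probability. Hence $\min_iT_i\to t_1$ and $\max_iT_i\to t_2$, while $t_*\to t_0$. Theorem 2.1 and (S1) give the claims. ∎

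## 6. Conclusion

For standard normal samples with $n\le N\le e^{An}$, and with probability tending to one, the Gaussian kernel estimator has at most one mode that is not attached to an observation, whatever the bandwidth. This mode appears at $h^2\sim t_*$, and above that threshold it is reached by gradient steps from the sample mean. The mode attached to $X_i$ disappears at $h^2\sim T_i$.

The results are asymptotic and locate the thresholds to first order. They do not cover the Epanechnikov kernel, which is also used in [15], and they do not say which stationary point a particular conjugate gradient run selects.
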